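# On the shapes that can replace the Gaussian in the Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the form given by Le Cam (1986a), the Bernstein–von Mises theorem approximates a posterior distribution by a Gaussian one whose center and covariance matrix both depend on the observations. It thus makes two assertions: the posterior is close to a random affine image of one fixed law, and that law is normal. Le Cam's report grew in part out of Blackwell's request for necessary and sufficient conditions. It suggests another question. If only the first assertion is kept, which laws can take the place of the normal?

We answer this for i.i.d. observations from a dominated family, at almost every point of an open subset of $\mathbb R^k$. We assume that the prior has a continuous positive density, and that the posterior, rescaled by nonrandom matrices, has a limit in distribution under the true value and under local alternatives. No smoothness of the model, common support or particular rate is assumed. The laws that occur are exactly the affine images of the laws of vectors

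$$(Z,\ V+Q(Z),\ U_1,\dots,U_r). \tag{1}$$

Here $Z,V,U_1,\dots,U_r$ are independent, $Z$ is a standard normal vector, $V$ has independent standard exponential coordinates, each $U_i$ is uniform on a simplex, and each coordinate of $Q$ is a quadratic form. Any block may be absent. In particular, under these assumptions a fixed shape with a continuous density must be Gaussian.

The closest statistical work is that of Ghosh, Ghosal and Samanta (1994) and Ghosal, Ghosh and Samanta (1995). Under the conditions of Ibragimov and Has'minskii, they give a criterion, in terms of the limiting likelihood ratio process, for a randomly centered posterior to converge to a fixed law. Their scale is not random. Non-Gaussian limits for particular classes of models are computed by Hirano and Porter (2003), Chernozhukov and Hong (2004) and Bochkina and Green (2014). To our knowledge, the shapes permitted by Le Cam's random matrices have not been determined.

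There is also a geometric ancestor. Rogers and Shephard (1957) showed that simplices are the only convex bodies that meet their translates in homothetic copies of themselves. Gruber (1970) allowed affine copies and obtained the products of simplices. Our Theorem 2 is a statement of this kind for arbitrary densities and for groups of affine maps. It uses any finite number of translates, where those authors need only two.

Section 2 fixes the notation and Section 3 states the main theorem. Section 4 reduces it to a functional equation, which is solved in Section 5. Section 6 shows that the convergence assumption cannot simply be dropped, and finds what remains true without it when $k=1$.

## 2. Notation and statement of the problem

Let $\Theta\subset\mathbb R^k$ be open. The measures $p_\theta$, $\theta\in\Theta$, have jointly measurable densities with respect to a $\sigma$-finite measure, and $P_{\theta,n}$ is the law of $n$ independent observations. The prior $\mu$ is a probability measure with a continuous positive density $\pi$ on $\Theta$. These assumptions hold throughout. The joint law of the observations and $\theta$ is $S_n$, and the posterior density is $F_{x,n}$. Where Bayes' formula is undefined we put $F_{x,n}=\pi$.

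Let $\mathcal D$ be the set of probability densities on $\mathbb R^k$, with the $L_1$-norm, and let Aff be the group of invertible affine maps. The image of $f\in\mathcal D$ by $a\in\mathrm{Aff}$ is $af=|\det a|^{-1}f\circ a^{-1}$. Put

$$\mathcal O(q)=\{aq:a\in\mathrm{Aff}\},\qquad \mathcal C(q)=\{c\,q\circ a:\ c\ge0,\ a\in \mathrm{Aff}\}.$$

The problem is to find the densities $q$ for which the distance from $F_{x,n}$ to $\mathcal O(q)$ can tend to zero.

We use the convergence of types theorem (Billingsley, 1966) in two forms.

- A weak limit of affine images of $q$ is the image of $q$ by a possibly singular affine map.
- The action of Aff on $\mathcal D$, which is continuous, is *proper*: if $f_n$ and $a_nf_n$ converge in $\mathcal D$, then $\{a_n\}$ is relatively compact in Aff.

Consequently $\mathcal O(q)$ and $\mathcal C(q)$ are closed in $L_1$, and $\mathcal C(q)\setminus\{0\}$ is a manifold of dimension at most $\ell=k^2+k+1$.

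**Lemma 1.** *(a) The set of $(f_1,\dots,f_m)\in\mathcal D^m$ whose product lies in $\mathcal C(q)$ is closed.*

*(b) If $q^m\in\mathcal C(q)$ for every integer $m\ge1$, then $q$ is bounded, and $f^s\in\mathcal C(q)$ for all $f\in\mathcal C(q)$ and $s>0$.*

**Proof.** By Hölder's inequality, the geometric mean is a continuous map from $\mathcal D^m$ to $L_1$. The product lies in $\mathcal C(q)$ exactly when this mean has the form $c\,q^{1/m}\circ a$. The integrable functions of that form make up a closed set, either $\{0\}$ or $\mathcal C(q^{1/m})$. This gives (a).

For (b), write $q^2=c\,q\circ a$ and let $v(y)$ be the Lebesgue measure of $\{q>cy\}$. Then $v(y^2)=|\det a|\,v(y)$. Taking $y$ small shows that $|\det a|\ge1$. For $y>1$ we get $v(y)\le v(y^{2^j})\to0$, so $q\le c$. The relation $q^m\in\mathcal C(q)$ is equivalent to $q^{1/m}\in\mathcal C(q)$. This settles rational $s$, and dominated convergence settles the rest. ∎

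## 3. The possible shapes in the i.i.d. case

Let $E$ be a Borel subset of $\Theta$. Consider the following conditions.

**(A1)** Invertible matrices $D_n(\theta)$, Borel in $\theta\in E$, are given, and $D_n(\theta)\to0$ for each $\theta\in E$.

Put $\tau_{n,\theta}(u)=\theta+D_n(\theta)u$, and call $f_{n,\theta}=\tau_{n,\theta}^{-1}F_{x,n}$ the *local posterior*. Let $\Pi^u_{n,\theta}$ be its law on $\mathcal D$ when the true value is $\tau_{n,\theta}(u)$. If that point is outside $\Theta$, put $\Pi^u_{n,\theta}=\Pi^0_{n,\theta}$.

**(A2)** For each $\theta\in E$ and $u\in\mathbb R^k$, the laws $\Pi^u_{n,\theta}$ converge weakly to a law $\Pi^u_\theta$ on $\mathcal D$.

**(A3)** For each $\theta\in E$ there are a density $q_\theta$ and statistics $A_n$ with values in Aff such that

$$\int\|F_{x,n}-A_n(x)q_\theta\|\,P_{\theta,n}(dx)\to0 .$$

Call a density *elementary* if it is an affine image of the density of a vector (1).

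**Theorem 1.** *(a) Let (A1) to (A3) hold. Then $q_\theta$ is elementary for almost every $\theta\in E$. If the $D_n$ do not depend on $\theta$, one can take $Q=0$.*

*(b) For every elementary density $q$ there is a model on $\Theta=\mathbb R^k$ that satisfies (A1) to (A3) with $E=\Theta$ and $q_\theta=q$. If $Q=0$, the $D_n$ can be taken independent of $\theta$.*

**Corollary.** *Let (A1) to (A3) hold. At almost every $\theta\in E$ the following are equivalent: $q_\theta$ is Gaussian; $q_\theta$ has a continuous version; $q_\theta$ is almost everywhere positive.*

**Proof.** Part (a) combines Proposition 1 and Theorem 2 below. The corollary follows because an exponential or uniform block makes the density jump to zero across a hypersurface.

For (b), split $\theta=(\theta_1,\theta_2,\theta_3)$ according to the blocks $Z$, $V$ and $U=(U_1,\dots,U_r)$. Put $\eta(\theta)=(\theta_1,\theta_2-Q(\theta_1),\theta_3)$ and observe $X=\eta(\theta)-(Z,V,U)$. Take $\pi$ bounded.

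As a function of $\eta$, the likelihood is proportional to the density of

$$(\bar X+Z/\sqrt n,\ M_n+V/n,\ U^{(n)}).$$

Here $\bar X$ is the mean of the first blocks of the observations, and $M_n$ is the coordinatewise maximum of the second blocks. The vector $U^{(n)}$ is uniform on an intersection of translates of the product of simplices. Translates of a simplex intersect in a homothetic simplex, so $U^{(n)}$ is an affine image of $U$. The map $\eta$ preserves Lebesgue measure, and $Q(\bar X+Z/\sqrt n)-Q(Z)/n$ is affine in $Z$. Hence the normalized likelihood of $\theta$ is exactly an affine image of the law of (1).

With $Q'$ the derivative of $Q$, take

$$D_n(\theta)(w,v,z)=\big(w/\sqrt n,\ Q'(\theta_1)w/\sqrt n+v/n,\ z/n\big).$$

The corresponding increment of $\eta$ is $(w/\sqrt n,\ (v-Q(w))/n,\ z/n)$. Under each local alternative, the normalized local likelihood is therefore a fixed continuous function of three functions of the errors: $\sqrt n$ times the mean of the $Z$'s, $n$ times the minima of the $V$'s, and $n$ times the least distances from the $U$'s to the facets. These converge jointly in law, the last two to positive variables. The prior alters the normalized likelihood by an amount that tends to zero in probability. ∎

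On the line the theorem leaves three shapes: normal, exponential and uniform. In the plane it leaves their six products, the uniform law on a triangle, and the laws of $(Z,V+cZ^2)$ with $c\neq0$. The support of these last laws is bounded by a parabola, and for $c<0$ it is not convex.

Condition (A2) does not require contiguity. In regular models it follows from the usual Bernstein–von Mises theorem and Le Cam's third lemma.

Random matrices may be needed even for the normal shape. In a linear regression with normal errors and a Cauchy covariate, the likelihood is Gaussian, and its precision divided by $n^2$ has a stable limit law. This familiar model is of the kind whose existence is presumed at the end of Le Cam (1986a).

## 4. Reduction to a functional equation

Let $G$ be a closed subgroup of Aff, with right Haar measure $dg$, and let $q\in\mathcal D$. Consider the following conditions.

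**(G1)** The orbit $\Omega=G0$ of the origin is open, $q$ vanishes almost everywhere outside $\Omega$, and $\int_G q(g0)\,dg<\infty$.

**(G2)** For all $m$ and all $g_1,\dots,g_m\in G$, the product $\prod_i q\circ g_i$ lies in $\mathcal C(q)$.

When $\Omega$ is open, the maps $g\mapsto gt$, $t\in\Omega$, are submersions of the Lie group $G$ onto $\Omega$. A subset of $\Omega$ is then Lebesgue null exactly when its inverse image is Haar null.

**Proposition 1.** *Let (A1) to (A3) hold. For almost every $\theta\in E$, some $q\in\mathcal O(q_\theta)$ and some $G$ satisfy (G1) and (G2). If the $D_n$ do not depend on $\theta$, one can take for $G$ the group of translations.*

The construction of $G$ adapts the argument by which Le Cam obtains shift invariance of limit experiments at almost all points; see Le Cam (1986b), Chapter 8.

We may assume $\mu(E)>0$. In the next two lemmas $\theta$ is random with law $\mu$. Convergence and tightness are meant on the event $\{\theta\in E\}$, unless another event is named.

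**Lemma 2.** *Let $\theta'_n$ have law $\mu$, and let $\theta_n'-\theta\to0$ in probability. Then $\theta'_n\in E$ with probability tending to one. If Borel maps $e_n$ from $E$ to a separable metric space converge pointwise to $e$, then $e_n(\theta'_n)\to e(\theta)$ in probability.*

**Proof.** By the theorems of Lusin and Egorov, there are compact sets $C\subset E$ and $C'\subset\Theta\setminus E$, of total mass close to one, such that $e$ is continuous on $C$ and $e_n\to e$ uniformly there. Both $\theta$ and $\theta'_n$ lie in $C\cup C'$ with probability close to one. Since $C$ and $C'$ are a positive distance apart, the claims follow. ∎

If the local posteriors are tight, (A1) shows that the lemma applies to a point $\theta'_n$ drawn from the posterior.

Now take $m$ samples of size $n$, independent given $\theta$, with local posteriors $f_{n,1},\dots,f_{n,m}$. Let $f_n^*$ be the posterior from the pooled sample, in the same coordinates $\tau_{n,\theta}$. Bayes' formula gives

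$$c_nf_n^*=\omega_n\prod_i f_{n,i},\qquad \omega_n(u)=\big[\pi(\theta)/\pi(\tau_{n,\theta}u)\big]^{m-1},$$

where $c_n$ is a normalizing constant and $\omega_n\to1$ locally uniformly.

**Lemma 3.** *Assume (A1). Suppose that $(f_{n,1},\dots,f_{n,m})$ converges in law along a subsequence, and use Skorokhod's representation to make it converge almost surely to $(f_1,\dots,f_m)$. Then $\prod f_i$ is almost surely integrable, and $\|c_nf_n^*-\prod f_i\|\to0$ in probability.*

**Proof.** Work first on the original space. Draw $\theta^*$ from the pooled posterior and, independently given the data, $\theta'$ from the posterior of sample $i$. Given sample $i$ alone, these are two independent draws from its posterior. Let $f'$ be that posterior in the coordinates $\tau_{n,\theta'}$.

On $\{\theta'\in E\}$ the densities $f'$ are tight, and $u'=\tau_{n,\theta'}^{-1}\theta^*$ is a draw from $f'$. Hence $|u'|$ and $f'(u')$ are bounded in probability there. By Lemma 2 the same holds on $\{\theta\in E\}$. The map $\tau_{n,\theta}^{-1}\tau_{n,\theta'}$ sends $f'$ to $f_{n,i}$, so it is tight by properness. Therefore $u^*=\tau_{n,\theta}^{-1}\theta^*$ and $f_{n,i}(u^*)$ are bounded in probability.

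Put $h_{n,R}(u)=\omega_n(u)1_{\{|u|\le R\}}\prod_i\min(f_{n,i}(u),R)$. Since $u^*$ is a draw from $f_n^*$, we have shown that

$$\lim_{R\to\infty}\limsup_n\ \mathbb E\Big[1-c_n^{-1}\int h_{n,R}\Big]=0,$$

the bracket being nonnegative. In the Skorokhod representation, $h_{n,R}$ converges in $L_1$, in probability, to a function $h_R$, and $h_R\uparrow\prod f_i$. It follows that $c_n$ is bounded in probability, that $\int\prod f_i<\infty$, and that $c_n\to\int\prod f_i$ in probability. Scheffé's lemma finishes the proof. ∎

**Proof of Proposition 1.** *Products.* By (A2), Lemma 3 applies, and the law of $(f_1,\dots,f_m)$ is the mixture over $E$ of the product laws $(\Pi^0_\theta)^m$. By (A3) at sizes $n$ and $mn$, the distance from $f_n^*$ to $\mathcal O(f_{n,1})$ tends to zero in probability. Hence $\prod f_i\in\mathcal C(f_1)$ almost surely.

Let $\Sigma\subset\mathcal O(q_\theta)$ be the support of $\Pi^0_\theta$. By Lemma 1(a), for almost every $\theta\in E$,

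$$f_1\cdots f_m\in\mathcal C(q_\theta)\quad\text{for all } m\text{ and all } f_1,\dots,f_m\in\Sigma. \tag{2}$$

*The group.* Regard the map $\Pi^\bullet:u\mapsto\Pi^u$ as a point in the space of measurable maps from $\mathbb R^k$ to laws on $\mathcal D$, with the topology of local convergence in measure. This space is separable and metrizable. The group Aff acts continuously on it by $(a\cdot\Pi)^{au}=a\Pi^u$.

Apply Lemma 2 to $e_n(\theta)=(\Pi^0_{n,\theta},\Pi^\bullet_{n,\theta})$ and to a posterior draw $\theta'_n$. Given $\theta$, the point $\tau_{n,\theta}^{-1}\theta_n'$ has density $\int f\,\Pi^0_{n,\theta}(df)$, which tends in $L_1$ to $\kappa_\theta=\int f\,\Pi^0_\theta(df)$. So along a subsequence, for almost every $\theta\in E$ and almost every $u$ with $\kappa_\theta(u)>0$, the points $\theta_n=\tau_{n,\theta}u$ eventually lie in $E$ and $e_n(\theta_n)\to e(\theta)$.

Fix such a $\theta$, for which (2) also holds, and drop it from the notation of the limits. For such a $u$, put $a_n=\tau_{n,\theta}^{-1}\tau_{n,\theta_n}$. Then $a_n0=u$, and

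$$\Pi^{a_nv}_{n,\theta}=a_n\Pi^v_{n,\theta_n}\quad\text{whenever }\tau_{n,\theta}a_nv\in\Theta .$$

Take $v=0$ and pass to mean densities. Properness shows that $\{a_n\}$ is relatively compact. A limit point $a$ satisfies

$$a0=u,\qquad \Pi^u=a\Pi^0,\qquad a\cdot\Pi^\bullet=\Pi^\bullet. \tag{3}$$

Let $G$ be the stabilizer of $\Pi^\bullet$, a closed subgroup of Aff. If the $D_n$ do not depend on $\theta$, the $a_n$ are translations, and we take the stabilizer within the translations instead. The orbit $\Omega=G0$ contains almost all of $\{\kappa>0\}$. It has positive measure, so it is open by Sard's theorem. In the translation case $G$ is therefore the whole translation group. Every $f\in\Sigma$ vanishes outside $\Omega$, because $\kappa$ does.

By Fubini's theorem, almost every $u$ satisfies $\Pi^{gu}=g\Pi^u$ for almost all $g\in G$. Choosing such a $u$ for which (3) holds, we obtain

$$\Pi^{g0}=g\Pi^0\quad\text{for almost all } g\in G. \tag{4}$$

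*Bayes' formula in the limit.* The true value and a posterior draw are exchangeable given the data. Hence the measure $\pi(\tau_{n,\theta}u)\,du\,\Pi^u_{n,\theta}(df)\,f(v)\,dv$ is symmetric in $(u,v)$. Testing against bounded continuous functions with compact support in $(u,v)$, we find that $du\,\Pi^u(df)\,f(v)\,dv$ is symmetric too.

Take a bounded positive probability density $\chi$ and define the $\sigma$-finite measure

$$\Lambda(df)=\Big(\int\chi f\Big)^{-1}\int\chi(v)\,\Pi^v(df)\,dv .$$

The symmetry gives $du\,\Pi^u(df)=f(u)\,du\,\Lambda(df)$. With (4), this yields

$$(g\Pi^0)(df)=f(g0)\,\Lambda(df)\quad\text{for almost all } g. \tag{5}$$

If $B\subset\mathcal O(q_\theta)$ is compact, (5) gives

$$\int_B\Lambda(df)\int f(g0)\,dg=\int\Pi^0(df)\int 1_B(gf)\,dg .$$

The right side is finite, since $\{g:gf\in B\}$ lies in a right translate of the compact set $\{h\in G:hB\cap B\ne\emptyset\}$. From this and (5), $\Lambda$-almost every $q\in\mathcal O(q_\theta)$ has two properties:

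- $\int q(g0)\,dg<\infty$;
- $g^{-1}q\in\Sigma$ for almost every $g$ with $q(g0)>0$.

By (5) again, we can choose such a $q$ that gives positive mass to $\Omega$. Some $g^{-1}q$ then lies in $\Sigma$, so $q$ vanishes outside $\Omega$ and (G1) holds.

Finally, suppose that $\prod q\circ g_i$ is not null. Then all the $q(g_ig0)$ are positive for a set of $g$ of positive measure. For almost all of these $g$, every $(g_ig)^{-1}q$ lies in $\Sigma$. By (2), $(\prod q\circ g_i)\circ g\in\mathcal C(q)$. This proves (G2). ∎

## 5. Solution of the functional equation

**Theorem 2.** *If $q$ and $G$ satisfy (G1) and (G2), then $q$ is elementary. If $G$ is the group of translations, one can take $Q=0$.*

For translations, (G1) is automatic. Thus, if every finite intersection of translates of a measurable set of finite positive measure is null or an affine image of that set, the set is an affine image of a product of simplices, up to a null set.

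Since $\mathcal C=\mathcal C(q)$ is closed, it is enough to find one elementary density that is a limit of rescaled products. Steps 1 and 2 obtain regularity from the finite dimension of $\mathcal C$, in the spirit of the treatment of sufficient statistics by Barndorff-Nielsen and Pedersen (1968). Steps 3 to 5 prepare and apply Laplace's method. Step 6 identifies the limit.

We use three facts on topological dimension (Hurewicz and Wallman, 1941, Theorems VI 7, III 4 and IV 3).

- A continuous map from a compact metric space of dimension $N$ into a separable metric space of dimension at most $\ell$ has a fiber of dimension at least $N-\ell$.
- The dimension of a product is at most the sum of the dimensions.
- A subset of $\mathbb R^N$ of dimension $N$ has an interior point.

**Proof.** By Lemma 1(b), $q$ is bounded. Multiply it by a constant so that $q\le1$, and put $\phi=-\log q$ and $K=\{q>0\}$.

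By (G2), Lemma 1(b) and dominated convergence, all finite products $\prod(q\circ g_i)^{s_i}$ with $s_i>0$ lie in $\mathcal C$. Letting some exponents decrease to zero, we see that such a product stays in $\mathcal C$ when multiplied by finitely many indicators $1_K\circ g$. The same then holds for countably many.

*Step 1. The set $K$ may be taken open.* Let $N=\dim G$ and $m=\ell+1$. Let $B$ be a small neighborhood of the identity homeomorphic to a closed cube. The map $(g_i)\mapsto\prod q\circ g_i$ is continuous from $B^m$ to $\mathcal C\setminus\{0\}$. The fiber over some $f=\prod q\circ g_i$ has dimension at least $mN-\ell>m(N-1)$. The union of the $m$ projections of this fiber must then have dimension $N$. It therefore contains a nonempty open set $B'$.

Put $L=\{f>0\}$. For $g\in B'$ the function $q\circ g$ is a factor of $f$, so $gL\subset K$ up to a null set. The function

$$t\mapsto\int_{B'}1_L(g^{-1}t)\,dg$$

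is continuous on $\Omega$, being a convolution. Its integral over $\Omega\setminus K$ is zero. Hence the open set $O$ where it is positive is almost contained in $K$. Integrating instead over $\Omega\setminus O$ shows that $gL$ is almost contained in $O$ for almost every $g\in B'$.

As $B$ shrinks, $gL=\bigcap_i gg_i^{-1}K$ carries nearly all the mass of $q$. So $K$ differs by a null set from the largest open subset of $\Omega$ almost contained in it. From now on $K$ denotes that open set.

Let $|g|$ be the distance from $g$ to the identity for a right invariant Riemannian metric, truncated at 1. Define the *depth* of $t\in\Omega$ by

$$\rho(t)=\inf\big(\{|g|:gt\notin K\}\cup\{1\}\big).$$

Then $K=\{\rho>0\}$. Also $|\rho(gt)-\rho(t)|\le|g|$, so $\rho$ is locally Lipschitz.

For $0<s\le1$ we have $\{\rho\ge s\}=\bigcap_{|g|<s}g^{-1}K$. Restricting $g$ to a countable dense set changes this intersection only by a null set. Indeed, by continuity in measure and Fubini's theorem, almost every $t$ in the countable intersection has $gt\in K$ for almost all $|g|<s$. The open set $\{gt:|g|<s\}$ then lies in $K$ by maximality.

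Call *cell* any intersection of sets $\{t\in\Omega:\rho(gt)\ge s\}$ with $g\in G$ and $0<s\le 1$. These sets are closed in $\Omega$, so countably many suffice. We have shown that

$$1_L\prod_i(q\circ g_i)^{s_i}\in\mathcal C\quad\text{for every cell }L\text{ and all }s_i>0. \tag{6}$$

*Step 2. The function $\phi$ is smooth on $K$.* Let $L=\{\rho\ge s\}$, with $s$ so small that $\{\rho>s\}$ is not empty. Suppose $\phi\circ g_1,\dots,\phi\circ g_m$, with $|g_i|<s$, are linearly independent on $L$. Varying the exponents in (6) embeds $[1,2]^m$ in $\mathcal C\setminus\{0\}$, so $m\le\ell$.

The functions $\phi\circ g$, $|g|<s$, thus span a finite dimensional space on $L$. In a basis $\{e_j\}$, we have $\phi\circ g=\sum c_j(g)e_j$ almost everywhere. The $c_j$ are continuous, because $g\mapsto\phi\circ g$ is continuous in measure.

Fixing a typical $t\in L$ shows that $\phi$ is locally essentially bounded on $\{gt:|g|<s\}$. Hence it is so on $K$. If $\chi$ is smooth with compact support in $\{|g|<s\}$, the function

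$$\int\chi(g)\phi(gt)\,dg=\sum_j\Big(\int\chi c_j\Big)e_j(t)$$

is therefore smooth on $\{\rho>s\}$. These functions form a subspace of our finite dimensional space, and $\phi$ lies in its closure. So $\phi$ is one of them. We now take $\phi$ smooth on $K$, and $q=0$ outside $K$.

*Step 3. The translates of $q$ separate points.* Let $H_0$ be the set of $h\in G$ such that $q(gh0)=q(g0)$ for almost all $g$. It is a compact subgroup, because $q(g0)$ is integrable. We claim that it fixes the origin.

Consider an auxiliary experiment with parameter $t\in\Omega$ and prior proportional to $q$. The observations are i.i.d. in $G$, with density proportional to $q(gt)$. By right invariance, the normalizing constant does not depend on $t$. The points that give the same sampling law as $t=g0$ form the set $gH_00$. This is an affine image of an orbit of a compact group, so it is a point or lies on the surface of an ellipsoid.

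By (G2), all the posteriors are affine images of the prior. As in Doob (1949), they converge weakly, almost surely, to the conditional law of $t$ given the whole sequence. That law is carried by $gH_00$. By convergence of types it is either a point mass or absolutely continuous on an affine subspace of positive dimension. The second case is impossible.

Thus $t$ is a function of the observations, and the sampling law determines $t$ on a subset of full measure in $K$. For $h\in H_0$ this gives $gh0=g0$ for some $g$, which is the claim. It follows that

$$\int|q(gt_j)-q(g0)|\,dg\to0\quad\text{implies}\quad t_j\to0. \tag{7}$$

Let $\beta(dg)=q(g0)\,dg$. For $\beta$-almost every $g$, the differentials $\xi_g$ of $\phi\circ g$ and $\nu_g$ of $\rho\circ g$ exist at the origin. Let

$$H=\{h\in G:\rho(gh0)=\rho(g0)\text{ for all }g\}.$$

This is a closed subgroup containing the stabilizer of the origin. Each $\rho\circ g$ is constant on the fibers of the submersion $\Omega\to G/H$. Let $W$ be the tangent space at the origin to the fiber $H0$.

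Every $z\in\mathbb R^k$ is the initial velocity of a curve $\exp(sY)0$, with $Y$ in the Lie algebra of $G$. A locally Lipschitz function whose derivative along a smooth vector field vanishes almost everywhere is constant on flow lines. So if $\nu_gz=0$ for $\beta$-almost all $g$, then $\exp(sY)\in H$ and $z\in W$. If in addition $\xi_gz=0$, then $\exp(sY)\in H_0$ and $z=0$. Therefore

$$\{z:\nu_gz=0\ \text{a.e.}\}=W,\qquad\{z:\nu_gz=\xi_gz=0\ \text{a.e.}\}=\{0\}. \tag{8}$$

Choose linear coordinates $t=(w,v)$ with $W=\{v=0\}$. In a suitable chart of $G/H$, the submersion is given near the origin by

$$y=v-Q(w)+O(|w|^3+|w||v|+|v|^2),$$

where the coordinates of $Q$ are quadratic forms. For translations we can take $y=v$. Near the origin each $\rho\circ g$ is a function of $y$ alone, and we regard $\nu_g$ as a linear form in $y$.

*Step 4. Choice of the factors.* Put $\psi_\delta=q\cdot(\rho-\delta)^+$. For $\delta>0$ this is locally Lipschitz on $\Omega$. We claim that there are a $\delta>0$ and a relatively compact Borel set $\Gamma\subset\{g:\rho(g0)>\delta\}$ with the following properties.

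(i) The function $M(t)=\int_\Gamma\psi_\delta(gt)\,dg$ has its maximum at $t=0$.

(ii) The relations (8) hold with "a.e." meaning almost everywhere on $\Gamma$.

(iii) If $\rho(gt)=\rho(g0)$ and $q(gt)=q(g0)$ for almost all $g\in\Gamma$, then $t=0$.

Take compact sets $C_j\uparrow G$ and numbers $\delta_j\downarrow0$. The function $h\mapsto\int_{C_jh}\psi_{\delta_j}(g0)\,dg$ is continuous and vanishes at infinity. Let $h_j$ maximize it, and put $\Gamma_j=\{g\in C_jh_j:\rho(g0)>\delta_j\}$. By right invariance, (i) holds for $(\Gamma_j,\delta_j)$. Moreover

$$\int_{\Gamma_j}\rho(g0)\,\beta(dg)\ \ge\ \int_{C_j}\psi_{\delta_j}(g0)\,dg\ \to\ \int\rho(g0)\,\beta(dg),$$

so $\beta(\Gamma_j^c)\to0$. Pass to a subsequence along which these masses are summable.

The sets $\bigcap_{j\ge j_0}\Gamma_j$ increase to a set of full $\beta$-measure. A decreasing sequence of subspaces is eventually constant, so (8) holds on one of these sets, say $\Gamma^*$. This gives (ii) for all large $j$.

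Suppose that (iii) failed at points $t_j\neq0$ for all large $j$. Then $\int|q(gt_j)-q(g0)|\,dg\le2\beta(\Gamma_j^c)$, and $t_j\to0$ by (7). A limit point of $t_j/|t_j|$ would be annihilated by $\nu_g$ and $\xi_g$ for almost all $g\in\Gamma^*$. This is impossible, and the claim is proved. Removing a null set, we assume that $\nu_g$ exists for every $g\in\Gamma$.

*Step 5. Laplace's method.* Define a probability measure, a function and a family of cells by

$$\varpi(dg)=1_\Gamma(g)\,\psi_\delta(g0)\,dg/M(0),\qquad \Phi(t)=\int[\phi(gt)-\phi(g0)]\,\varpi(dg),$$

$$L_\eta=\{t\in\Omega:\rho(gt)\ge\rho(g0)-\eta\text{ for all }g\in\Gamma\},\qquad0\le\eta\le\delta/2 .$$

The function $\Phi$ is smooth near $L_{\delta/2}$. For $\eta>0$ the cell $L_\eta$ is a neighborhood of the origin. On $L_{\delta/2}$, Jensen's inequality gives

$$e^{-\Phi(t)}\le\int\frac{q(gt)}{q(g0)}\,\varpi(dg)\le\frac1{M(0)}\int_\Gamma q(gt)\,dg. \tag{9}$$

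The last term is integrable in $t$. By (G1), it tends to zero as $t$ leaves the compact subsets of $\Omega$.

On $L_0$ the middle term is at most $M(t)/M(0)\le1$. Thus $\Phi\ge0$ on $L_0$. Equality forces the two identities in (iii), hence $t=0$. The compact sets $L_\eta\cap\{\Phi\le\eta\}$ therefore shrink to the origin as $\eta\downarrow0$.

We next expand $\Phi$. By (i) and dominated convergence, $M$ has differential zero at the origin. This says that the differential of $\Phi$ there is

$$\gamma=\frac1{M(0)}\int_\Gamma\nu_g\,\beta(dg),$$

a linear form in $y$. The fiber $\{y=0\}$ lies in $L_0$. Expanding along it the inequality $\int q(gt)/q(g0)\,\varpi(dg)\le1$, we get

$$\Phi\ge\tfrac12\int(\xi_gw)^2\,\varpi(dg)-O(|w|^3).$$

This quadratic form is positive definite by (ii). After a linear change of $w$,

$$\Phi=\gamma y+\tfrac12|w|^2+O(|w|^3+|w||y|+|y|^2). \tag{10}$$

By (ii) again, if $y\ne0$ and $\nu_gy\ge0$ for all $g\in\Gamma$, then $\gamma y>0$. The compact set $\{|y|=1,\ \gamma y\le0\}$ is thus covered by finitely many sets $\{\nu_jy<0\}$, where $\nu_j=\nu_{g_j}$ and $g_1,\dots,g_J\in\Gamma$. We take the $\nu_j$ nonzero, with no two positively proportional. They span the linear forms in $y$, and there are positive constants $c,C$ such that

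$$\gamma y+C\max_j(\nu_jy)^-\ge c|y|. \tag{11}$$

If $W=\mathbb R^k$, there is no $y$ and $J=0$.

For $b\in[0,\infty)^J$, $\eta>0$ and $m$ large, put

$$f_m(t)=e^{-m\Phi(t)}\,1_{L_\eta}(t)\prod_j1\{\rho(g_jt)\ge\rho(g_j0)-b_j/m\}.$$

Then $f_m\in\mathcal C$. To see this, approximate $\varpi$ weakly by finitely supported probability measures $\varpi'$ on $\Gamma$ and use (6). The approximants converge pointwise. They are bounded by a constant times $\int q^m\circ g\,\varpi'(dg)$, which converges in $L_1$. So they too converge in $L_1$.

We have $\rho(g_jt)-\rho(g_j0)=\nu_jy+o(|y|)$. Together with (10) and (11), this shows that on a small neighborhood $O$ of the origin,

$$f_m\le C'\exp\{-c'm(|w|^2+|v|)\},$$

with positive constants independent of $m$. Choose $\eta$ so that $\Phi>\eta$ on $L_\eta\setminus O$. By (9), the integral of $f_m$ outside $O$ is then exponentially small in $m$.

Substitute $t=(w/\sqrt m,\ v/m)$. By dominated convergence, the rescaled $f_m$ tend in $L_1$ to

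$$f^b(w,v)=e^{-|w|^2/2-\gamma y}\,1_{P_b}(y),\qquad y=v-Q(w),$$

where $P_b=\{y:\nu_jy\ge-b_j\text{ for all }j\}$. Hence $f^b\in\mathcal C$ for every $b\ge0$. If there is no $y$, this shows that $q$ is Gaussian.

*Step 6. The polyhedron.* For $b_j=|\nu_j|$, each of the $J$ constraints defines a facet of $P_b$. For a generic $b'$ near this point the same is true, and the normals of the facets through any point of $P_{b'}$ are linearly independent.

Whenever $P_b$ has an interior point, $f^b$ is a multiple of an affine image of $f^{b'}$. A diffeomorphism of $\mathbb R^k$ then carries $W\times P_b$ onto $W\times P_{b'}$. It preserves the number of facets and the independence of their normals. So the constraints active at any point of such a $P_b$ are linearly independent.

Let $\{\nu_j:j\in I\}$ be a minimal dependent set. Take $b_j=0$ on $I$ and $b_j=1$ elsewhere. The constraints active at the origin are dependent, so $P_b$ has no interior. The system $\nu_jy>0$, $j\in I$, therefore has no solution. By separation, a nontrivial nonnegative combination of these forms vanishes. Thus *the coefficients of every minimal relation among the $\nu_j$ have the same sign.*

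Choose a basis among the $\nu_j$. Every other $\nu_i$ is a combination of basis elements with coefficients $\le0$. Two such forms $\nu_i,\nu_{i'}$ cannot involve the same basis element. If they did, we could exchange that element for $\nu_i$ and express $\nu_{i'}$ in the new basis, obtaining a minimal relation with mixed signs.

Use the basis as coordinates. For $b>0$ the constraints bound each coordinate from below, and bound from above certain positive combinations of disjoint groups of coordinates. So $P_b$ is a product of half-lines, in coordinates $y'$, and of simplices, in coordinates $y''$. By (11), the coefficients of $y'$ in $\gamma$ are positive.

Now take $b=(s,\dots,s)$. The faces of lowest dimension of the support of $f^b$ correspond to the vertices $e$ of $P_b$, and the maximum of $f^b$ on such a face is $\exp(-\gamma e)$. The ratio of the largest of these maxima to the smallest is invariant under affine maps and scalar multiples. Its logarithm is also proportional to $s$, so it is zero. Hence $\gamma$ does not involve $y''$.

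After an affine change, $f^b$ is therefore proportional to the density of

$$(Z,\ V+Q_1(Z),\ U+Q_2(Z)/s),$$

where $U$ is uniform on a fixed product of simplices and the quadratic maps $Q_1,Q_2$ do not depend on $s$. Let $s\to\infty$. Since $\mathcal C$ is closed, it contains the density of $(Z,V+Q_1(Z),U)$. Thus $q$ is elementary, with $Q_1=0$ in the translation case. ∎

## 6. The case where the local laws need not converge

Le Cam (1986a, Section 4) works under the joint law $S_n$ and assumes no convergence in distribution. His condition (B2) asks only that the random matrices and their inverses, after normalization, be bounded in probability. One may ask whether such a bound could replace (A2). It cannot, but on the line the only new shapes are uniform ones.

Let $k=1$ and consider the following condition.

**(C)** Condition (A1) holds with $E=\Theta$. There are a density $q$ and statistics $A_n:t\mapsto T_n+\sigma_nt$ such that, in $S_n$-probability, $\|F_{x,n}-A_nq\|$ tends to zero and $\log|\sigma_n/D_n(\theta)|$ is bounded.

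**Theorem 3.** *Under (C), the density $q$ is normal, or an affine image of the exponential density, or uniform on a measurable set. Conversely, (C) can be realized with $q$ uniform on any nonempty bounded open set whose boundary is null.*

**Proof.** The law of $A_n^{-1}\theta$ tends to $q$. Hence the maps $\tau_{n,\theta}^{-1}A_n$ are tight, and so are the local posteriors. Take $m$ samples as in Section 4. Along a subsequence, their local posteriors converge in law to densities $f_i=a_iq$, and each $a_i^{-1}0$ has density $q$. By Lemma 3 and (C) at size $mn$, we have $\prod f_i\in\mathcal C(q)$ almost surely.

The samples are conditionally i.i.d. By Jensen's inequality and the portmanteau theorem, for a closed ball $B\subset\mathcal D$,

$$\Pr(f_1,\dots,f_m\in B)\ge\Pr(f_1\in\operatorname{int}B)^m .$$

So the support of $(f_1,\dots,f_m)$ meets the diagonal. By Lemma 1, $q$ is bounded and $q^s\in\mathcal C(q)$ for every $s>0$.

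Put $\phi=-\log(q/\operatorname{ess\,sup}q)$. If $\phi$ takes only the values $0$ and $\infty$, then $q$ is uniform on a set. Suppose otherwise. The pairs $(a,s)$ with $\phi\circ a=s\phi$ almost everywhere form a closed subgroup of $\mathrm{Aff}\times(0,\infty)$ that projects onto $(0,\infty)$. It contains a one-parameter subgroup $(a_x,e^x)$, and the $a_x$ are translations or dilations about a point $z$. Translations would make $\phi$ an exponential function, and $q$ would not be integrable. Therefore

$$\phi(t)=c_\pm|t-z|^\alpha\quad\text{for }\pm(t-z)>0,$$

where integrability forces $\alpha>0$ and $0<c_\pm\le\infty$.

Take $m=2$. The origin is almost surely interior to both supports, so $f_1f_2\ne0$. By Lemma 3, properness and (C) at size $2n$, a further subsequence gives $f_1f_2\propto a_*q$, where $a_*^{-1}0$ again has density $q$. If $f_1$ and $f_2$ almost surely had the same mode, we would have

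$$\phi(a_*^{-1}0)=\phi(a_1^{-1}0)+\phi(a_2^{-1}0).$$

This is impossible for three positive finite variables with the same law. So two affine images of $q$ with different modes have a nonzero product in $\mathcal C(q)$.

Suppose both $c_\pm$ are finite. Then $\phi$ is $C^\infty$ at $z$, since otherwise the product would be singular at two points. So $\phi=c(t-z)^{2j}$ for an integer $j\ge1$. A sum of two such functions with different centers has an everywhere positive second derivative. This forces $j=1$.

Suppose one of $c_\pm$ is infinite. The two supports must then be half-lines with the same direction. Up to reflection, we obtain an identity

$$(t-z_1)^\alpha=c'(t-z_2)^\alpha+c''\quad\text{for }t>z_2>z_1 .$$

Differentiation gives $\alpha=1$.

For the converse, let $K$ be the given set, and take the uniform prior on $\Theta=(0,1)$. By Vitali's covering theorem, any open set is, up to a null set, a disjoint union of homothetic copies of $K$ with ratios at most $1/2$. Cut $\Theta$ in this way into pieces of level zero. Fix such a division of $K$ itself and repeat it inside every piece, obtaining pieces of levels $1,2,\dots$

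An observation consists of an integer $N$, independent of $\theta$ and with $\Pr(N\ge j)=2^{-j}$, together with the piece of level $N$ that contains $\theta$. On the null set of uncovered $\theta$ the model may be defined arbitrarily. The posterior is exactly uniform on a piece of level $\max_{i\le n}N_i$, and this level differs from $\log_2n$ by an amount bounded in probability.

Let $D_n(\theta)$ be the scale of the piece of level $\lfloor\log_2n\rfloor$ that contains $\theta$. Under the prior, the ratios of successive scales are i.i.d. Hence (C) holds. ∎

The last construction works in every dimension. It gives, for instance, an i.i.d. model whose posteriors are always uniform on discs. By Theorem 1, no choice of the $D_n$ can make (A1) and (A2) hold for that model on a set of positive measure. We have not determined the possible shapes without (A2) when $k\ge2$, and we do not know whether the exceptional null set in Theorem 1 can be removed.
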